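# Exact One-Step Generation of Hidden Markov Models in Constant Depth and Almost-Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every hidden Markov model has an exact one-step generator of constant depth. For a chain with $w$ states and length $n$, and for every $k\ge1$, there is a network of depth $O(k)$ and size $k\,n^{1+2^{-k}}w^{O(1)}$ that maps a standard Gaussian vector to a sequence with exactly the law of the chain. No mixing or homogeneity is assumed. We first build a many-step teacher whose characteristics obey a summable information envelope. The envelope lets a shallow student guess and verify whole characteristics from simulated drafts. The rare characteristics that the student misses are then completed without bias and at constant extra depth. For dyadic transition probabilities, fair bits suffice. In particular, every distribution sampled by an oblivious read-once branching program of polynomial size is sampled with zero error in $\mathsf{AC}^0$.

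## 1. Introduction

Sequence models are usually sampled one token at a time, so latency grows with the length of the output. Hidden Markov models (HMMs) are a standard test case for whether this can be avoided. They include $n$-gram models and probabilistic automata, and they already require state tracking. Their next-token probabilities can encode word problems that constant-depth transformers cannot solve unless $\mathsf{TC}^0=\mathsf{NC}^1$ [16]. Masked diffusion models can need linearly many steps to produce a valid HMM sequence [8].

One-step generators, such as flow map language models [14], instead send noise to the whole sequence in a single pass. They need not compute any next-token probability, so these obstacles do not apply to them. This leads to the following question:

> *Can a network of constant depth generate every HMM exactly, with size polynomial in the number of states and close to linear in the length?*

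Constant depth is known for special cases: parity [2], products of uniform group elements [12], and, recently, runs of any fixed finite automaton [19]. For general chains, recursive bisection gives logarithmic depth [6], and collapsing it to constant depth by enumeration takes superpolynomial size. We answer the question affirmatively.

Our construction resembles the characteristic learning of Ding et al. [7]. They take a many-step teacher, which is deterministic once its noise is fixed, and use simulated trajectories to build a student that jumps along its characteristics. In their analysis, a uniform bound on the amplification per step gives a divergent product, while a time-dependent envelope gives a bounded one.

In our setting, branching takes the place of amplification. Our teacher takes $O(\log nw)$ steps, each with $(nw)^{O(1)}$ outcomes, so a uniform bound gives a quasi-polynomial student. We bound the effective branching at each step by a drop in pointwise mutual information, and show that these drops sum to $O(\log nw)$.

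### 1.1. Contributions

(i) We construct a teacher that adapts its order of generation to the trajectory, and prove a summable envelope for its characteristics (Proposition 3.1).

(ii) We obtain a constant-depth generator with zero error (Theorem 3.5). Every sequence receives its correct probability, however small that probability is.

(iii) We use exactness to reduce the size to almost linear in the length (Corollary 3.6).

(iv) We show that small-space sampling is contained, with zero error, in constant-depth sampling from fair bits (Corollary 3.7).

### 1.2. Main Results

**Assumption 1.** The target $\mu$ is the law of a Markov chain $(X_1,\dots,X_n)$ on $\{1,\dots,w\}$, where $n,w\ge2$. The transition matrices are arbitrary and may depend on time.

This covers HMMs with output alphabet $\Sigma$. One draws a symbol for every position and state in parallel, and lets $X_t$ select among them. This adds constant depth and $O(nw|\Sigma|)$ wires.

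**Theorem 1.1** (Informal version of Theorem 3.5 and Corollary 3.6). *Under Assumption 1, for every integer $k\ge1$ there is a network $G$ of depth $O(k)$ and size $k\,n^{1+2^{-k}}w^{O(1)}$ such that*
$$G_\sharp\,\mathcal N(0,I)=\mu .$$

Table 1 compares exact generators. Its second and third rows are elementary variants of bisection, explained in Appendix A.

**Table 1.** Exact generators, with $k$ fixed.

| Construction | Chains | Depth | Size |
|---|---|---|---|
| Bisection [6] | all | $O(\log n)$ | $n\,w^{O(1)}$ |
| Bisection with pointer doubling | all | $O(\log\log n)$ | $(nw)^{O(1)}$ |
| Bisection with enumeration | all | $O(k)$ | $n\,w^{O(\log^{1/k}n)}$ |
| Automaton runs [19] | a fixed automaton | $O(1)$ | $n^{O(1)}$ |
| Corollary 3.6 | all | $O(k)$ | $n^{1+2^{-k}}w^{O(1)}$ |

### 1.3. Preliminaries and Notations

**1.3.1. Generators.** A *generator* reads a standard Gaussian vector $Z$ through units $\mathbb 1\{Z_i\le c\}$. Its other units are AND, OR and NOT gates of unbounded fan-in, so it is a special threshold network. Its *size* is the number of wires.

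Finite variables are encoded one-hot, and any finite random variable can be read from one coordinate of $Z$. The following operations take constant depth and polynomial size:

- evaluating any function of a bounded number of finite variables;
- finding the first flagged item of a list;
- selecting one of several precomputed results.

**1.3.2. Weighted graphs.** A *weighted graph* is a finite directed multigraph with a source and a sink. Vertices carry integer times, and edges go forward in time. Edges have weights $g(e)>0$ whose products along source–sink paths sum to one. This defines a random path $\Gamma$.

Let $\alpha(v)$ be the total weight of paths from the source to $v$, and $\beta(v)$ that of paths from $v$ to the sink. For an edge $e$ from $u$ to $v$, put
$$\pi(v)=\alpha(v)\beta(v)=\Pr(v\in\Gamma),\qquad \kappa(e)=\frac{g(e)}{\beta(u)\alpha(v)}=\frac{\Pr(e\in\Gamma)}{\pi(u)\pi(v)} .$$
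We call $\kappa(e)$ the *density* of $e$ and $\lambda(e)=\lfloor\log\kappa(e)\rfloor$ its *level*. Its length in time is $|e|$.

A forward or backward *step* from $u$ picks an edge $e$ joining $u$ to some $u'$ in that direction, with probability $\kappa(e)\pi(u')$. This is the law of the adjacent edge of $\Gamma$ given $u\in\Gamma$.

**1.3.3. Notations.** Logarithms are to base two. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. All constants are absolute. Throughout,
$$N=nw+3,\qquad R=100\lceil\log N\rceil,\qquad L=104R,$$
so $2^{O(R)}$ means polynomial in $nw$.

### 1.4. Organization

Section 2 constructs the teacher and the generator. Section 3 states the guarantees, and Section 4 concludes. Related work and all proofs are in the appendices.

## 2. Characteristic Generation for Markov Chains

The construction has to resolve two issues.

> **Q1.** *Which teacher has characteristics that a shallow network can follow?*
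> **Q2.** *How can the missed characteristics be completed in constant depth?*

Sections 2.1–2.3 address Q1, and Section 2.4 addresses Q2.

### 2.1. The Coarsening Process

Take a vertex $\star$ at time $0$ and vertices $(t,x)$ for $1\le t\le n$ and $1\le x\le w$. Join them with the initial and transition probabilities as weights, omitting edges of weight zero. Join each $(n,x)$ to a sink at time $n+1$ with weight one. Finally, join a source at time $-1$ to each of the $nw+1$ inner vertices with weight $1/(nw+1)$.

Every vertex then has $\pi\ge1/N$. Conditioned on passing through $\star$, the path has law $\mu$.

The *slices* of an interval $(0,W]$ are the intervals $(2^{-i}W,2^{1-i}W]$ for $1\le i\le L$, together with the *remainder* $(0,2^{-L}W]$. Replace each edge of weight $W$ by parallel edges, one per slice, weighted by the slice lengths. Call the resulting graph $\mathsf G_0$ and its random path $\Gamma_0$.

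We now define $\mathsf G_r$ and $\Gamma_r$ for the *rounds* $r\le R$. An edge $e$ of $\mathsf G_r$ has *load*
$$\omega(e)=|e|\,\bigl(32^rN/\kappa(e)\bigr)^{1/1000}.$$
It is *awake* if $\omega(e)<2^{r/10}$, and *asleep* otherwise. It is *common* if $\kappa(e)\ge32^r2^{-100R}$. Round $r$ turns $\Gamma_r$ into $\Gamma_{r+1}$ as follows.

1. Each awake edge independently offers itself to one of its two endpoints, chosen uniformly.

2. At an inner vertex $v$, let $x,y\in\{0,1\}$ indicate offers from the incoming and outgoing edge. The vertex is deleted, relabelled $(v,0)$, or relabelled $(v,1)$, with respective probabilities
$$x\cdot y,\qquad (1-x)\cdot\tfrac{1+y}2,\qquad \tfrac{1+x}2\cdot(1-y).\tag{1}$$
The source and sink are unchanged.

3. The surviving vertices cut the path into *groups* of one or two edges. Assign each factor in (1) to the edge on whose offer it depends. The *weight* of a group with labelled endpoints is the product of its edge weights, times the expected product of the factors assigned to its edges.

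4. For two new vertices, let $W$ be the total weight of all possible groups joining them. Lay these groups out as consecutive subintervals of $(0,W]$, in increasing order of their smallest edge density. The edges of $\mathsf G_{r+1}$ between the two vertices are the slices of $(0,W]$. Replace each group of $\Gamma_r$ by the slice containing a uniform point of its subinterval.

The edges of a group are the *children* of the edge that replaces it, and that edge *expands* into them.

**Proposition 2.1** (Regularity of the coarsening).

*(a) $\Gamma_r$ is the random path of the weighted graph $\mathsf G_r$. Given $\Gamma_{r+1},\dots,\Gamma_R$, the edges $D$ of $\Gamma_{r+1}$ expand independently, with laws $p(\cdot\mid D)$ that depend only on $D$.*

*(b) For each label $\sigma$, we have $\pi(v)/4\le\pi(v,\sigma)\le\pi(v)$. In every round, $\pi\ge2^{-3R}$ and $\kappa\le2^{3R}$.*

*(c) For two children $A,B$ meeting at $v$,*
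$$p(A,B\mid D)\le4\,\kappa(A)\,\pi(v)\,\kappa(B)/\kappa(D).\tag{2}$$

*(d) Awake edges are common. A common edge is determined by its endpoints and level. Each child $A$ of a common edge $D$ satisfies $\kappa(D)\le24\kappa(A)$. Hence the children are common, and their loads sum to at most $\omega(D)$.*

### 2.2. The Teacher and Its Characteristics

Fix a common edge $E^*$ of round $r^*$. The teacher expands it down to round $0$.

We record an expansion by a *symbol*. This is $(v,\lambda(A),\lambda(B))$ for two children meeting at $v$, and $(u,\lambda(A))$ for one child starting at $u$. The parent and the symbol determine the children. Let $\mathcal S$ be the set of symbols, and let $M=|\mathcal S|=2^{O(R)}$.

The noise of round $r$ is a list of $20RM$ independent uniform entries $(s,y)\in\mathcal S\times[0,1]$. Every common edge $D$ of round $r+1$ takes the first entry with $y\le p(s\mid D)$. If there is none, it uses a private draw from $p(\cdot\mid D)$, which also counts as noise of round $r$.

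Given the noise, the teacher is deterministic. For a half-integer time $t$ covered by $E^*$, let $E_{r^*}=E^*,\dots,E_0$ be the successive descendants covering $t$. The *characteristic* at $t$ consists of these edges and their siblings.

Let $r_1<\dots<r_J$ be the rounds in which $E_r$ has a sibling. At *split* $j$ we use the following notation.

- $A_j=E_{r_j}$ has sibling $B_j$ and parent $D_j$.
- $v_j$ is the vertex shared by $A_j$ and $B_j$. Their other endpoints are $a_j$ and $o_j$, respectively.
- $x_j$ is the symbol, and $p_j=p(x_j\mid D_j)$.
- The *side* of $j$ is the side of $t$ on which $B_j$ lies.
- $j^+$ is the next larger split on the same side, if there is one.

Up to labels, $o_j$ equals $v_{j^+}$ if $j^+$ exists, and is an endpoint of $E^*$ otherwise. A set $\mathcal G$ of splits is *admissible* if it contains $j$ or $j^+$ whenever $j^+$ exists.

### 2.3. Guessing Characteristics

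A *pattern* records the split rounds, their sides, an admissible set $\mathcal G$, the level of each $E_r$, and the newest labels of the endpoints of each $E_r$. By Proposition 2.1, the integers $\lambda(E_r)-5r$ are nonincreasing in $r$ and lie in $[-100R,3R]$. So there are $2^{O(R)}$ patterns.

Given a pattern, identify $x_j$ with $(v_j,\lambda(B_j))$ and define three kernels. Here *outward* is the direction of the side of the split. Impossible moves give a dummy value.

- $K_j(\cdot\mid o)$ takes an inward step from $o$ in $\mathsf G_{r_j}$. It returns the vertex reached and the level of the edge used.
- For $i\le j$ on the same side, $F_{ij}(\cdot\mid v)$ starts at $v$. It takes one outward step in $\mathsf G_{r_l}$ for each split $l\in[i,j]$ on that side, appending the pattern's labels between steps. It returns the final vertex.
- $Q_{ij}(x\mid v)=\sum_oF_{ij}(o\mid v)K_j(x\mid o)$. When conditioned on a symbol, it uses the vertex of that symbol.

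A *draft* is a simulated sequence of symbols $z=(z_j)_{j\in\mathcal G}$. On each side, the first symbol is uniform. If $i<j$ are consecutive members of $\mathcal G$ on one side, then $z_j\sim Q_{ij}(\cdot\mid z_i)$. Let $\Pi$ be the law of the draft, and put
$$q_j=Q_{jj}(\cdot\mid z_j)\quad(j\in\mathcal G),\qquad q_j=K_j(\cdot\mid o_j)\quad(j\notin\mathcal G).$$

A *guesser* stores a pattern and a draft. For each split $j$, it also stores an integer $\ell_j\ge1$ and a set of marked list positions. It guesses $x_j$ to be the symbol of the first marked entry $(s,y)$ in the list of round $r_j$ with $y\le2^{\ell_j}q_j(s)$.

All splits in $\mathcal G$ are guessed in parallel. By admissibility, this supplies a value of $o_j$ for every other split, and those splits are then guessed in parallel too.

The guesses and the pattern specify edges $\widehat E_{r^*}=E^*,\dots,\widehat E_0$, some possibly undefined. The edge $\widehat E_r$ depends only on the noise of rounds $r$ and higher.

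### 2.4. Completing the Missed Characteristics

A *task* is a common edge, or a vertex of $\mathsf G_R$ other than the sink. An edge task asks for the round-$0$ descendants of the edge. A vertex task $v$ asks for the part of $\Gamma_0$ after $v$, given $v\in\Gamma_R$. The source is the *root* task. Each round has at most $N2^R$ vertices, so there are at most $2^{3R}$ edges in all and at most $2^{4R}$ tasks.

An *attempt* at a task emits some round-$0$ edges and *calls* other tasks for the rest.

**Algorithm 1** (Attempt at a task).

*For an edge $E^*$, with a fixed collection of guessers:*

1. Compute in parallel the expansion of every common edge under the noise, and run all guessers.
2. Certify $E^*$. Certify a guessed edge $\widehat E_r$ if, for that guesser, $\widehat E_{r'}$ is a child of $\widehat E_{r'+1}$ for all $r\le r'<r^*$.
3. Emit the certified edges of round $0$. Call every uncertified child of a certified edge.

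*For a vertex $v$:*

1. Take $100$ forward steps in $\mathsf G_R$, stopping early at the sink. Expand each edge until it first has two children or reaches round $0$. Draw the resulting edges and the last vertex as one finite random variable.
2. Emit the resulting edges of round $0$. The others are awake, hence common, and we run private copies of their attempts.
3. If the sink was not reached, call the last vertex.

Let $\delta_T$ be the probability that the attempt at $T$ makes a call. Following the calls one after another would take more than constant depth. The next algorithm replaces this by a local test.

**Algorithm 2** (One-step sampling with rejection).

1. Run one independent attempt at every task.
2. Independently declare each task $T$ *void* with probability $\delta_T/(1+\delta_T)$.
3. A task is *active* if it is not void and makes a call. It is *requested* if it is the root or is called by an active task.
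4. Reject if some active task is not requested, or some requested task is void.
5. Collect the edges emitted by requested tasks. Output their state sequence if they pass through $\star$, and reject otherwise.

The probability in Step 2 is chosen so that the rejection introduces no bias.

## 3. Depth and Size Analysis

Assumption 1 holds throughout this section.

### 3.1. Regularity of the Characteristics

Fix a common edge $E^*$ and a half-integer time $t$ that it covers.

**Proposition 3.1** (Information envelope). *Every characteristic satisfies $\sum_j\log\frac{\kappa(A_j)}{\kappa(D_j)}\le108R$. With probability at least $1-2^{-10R}$, there is also an admissible set $\mathcal G$ with*
$$\sum_{j\in\mathcal G}\log\frac{\kappa(B_j)}{\kappa(D_j)}\le10^6R.\tag{3}$$

A characteristic with such a set is *balanced*. We fix one such set for it, which determines its pattern. A single term in these sums can be of order $R$, so a uniform bound would give only $O(R^2)$.

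**Proposition 3.2** (Termination). *From any vertex of $\mathsf G_R$, at most $100$ forward steps reach the sink with probability at least $1-2^{-5R}$.*

### 3.2. Analysis for the Drafts

**Lemma 3.3.** *There is a constant $C_1$ such that, with probability at least $1-2\cdot2^{-10R}$, the characteristic is balanced and satisfies*
$$\Pi\Bigl\{z:\ \prod_j\Bigl(1+\frac{p_j}{q_j(x_j)}\Bigr)\le2^{C_1R}\Bigr\}\ge2^{-C_1R}.\tag{4}$$

### 3.3. Analysis for the Attempts

**Theorem 3.4.** *The guessers can be chosen so that the following hold for every task $T$.*

*(a) Executing calls recursively, with independent attempts, solves $T$ exactly in law.*

*(b) $\delta_T\le2^{-4R}$.*

*(c) The attempt at $T$ has constant depth and size $2^{O(R)}$.*

Part (b) holds for every task, including those reached only after earlier failures. Exactness depends on this uniformity.

### 3.4. Analysis for the Generator

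**Theorem 3.5** (Exact one-step generation). *There is a constant $C$ such that every $\mu$ satisfying Assumption 1 has a generator $G$ of depth at most $C$ and size at most $(nw)^C$ with $G_\sharp\mathcal N(0,I)=\mu$.*

This generator never rejects.

### 3.5. Applications

**Corollary 3.6** (Almost-linear size). *There is a constant $C'$ such that, for every integer $k\ge1$, the law $\mu$ has an exact generator of depth at most $C'k$ and size at most $C'k\,n^{1+2^{-k}}w^{C'}$.*

The proof applies Theorem 3.5 to many short blocks. It relies on the size of a block being independent of the accuracy. A size polynomial in the inverse error would lose the saving when errors are summed over the blocks.

**Corollary 3.7** (Fair bits). *Suppose that all initial and transition probabilities are multiples of $2^{-b}$, where $b\ge1$. Then a Boolean circuit of constant depth and size $(nwb)^{O(1)}$ maps independent fair bits exactly to $\mu$.*

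The pairs (state, bit read) of an oblivious read-once branching program form such a chain with $b=1$. So this sampling model, studied in [4], is contained in $\mathsf{AC}^0$ sampling with no error.

Theorem 3.5 also applies to HMM posteriors given fixed observations, to linear-chain random fields, and to uniform words of a given length accepted by a deterministic automaton. Each is the output of a time-dependent Markov chain.

## 4. Conclusions and Future Work

Every HMM can be generated exactly in constant depth and almost-linear size, although predicting its next token may require greater depth.

These are results on representation. The network depends on the model, the constants are large, and we make no claim about gradient training. It remains open whether constant depth and polynomial size suffice for tree-structured models with many states, or for probabilistic context-free grammars. We also do not know whether the factor $n^{2^{-k}}$ can be made polylogarithmic at constant depth.

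## Outline of the Appendices

Appendix A discusses related work, and Appendix B collects auxiliary facts. Appendices C–G prove the results in the order in which they were stated.

## Appendix A. Related Work

### A.1. Fast sampling for sequence models

Bisection samples the middle state given the two end states and recurses, as in [6]. Each output then depends on a chain of $O(\log n)$ intervals, each described by two states. Composing the maps along this chain in pairs gives the second row of Table 1. Composing $\log^{1/k}n$ of them at a time by enumeration gives the third.

The closest result is [19, Proposition 3.2]. It samples exactly, in $\mathsf{AC}^0$, the run of a fixed deterministic automaton on a uniform word, using only $n$ random bits. We use more randomness, but allow arbitrary time-dependent transitions. Our depth and size exponent are independent of the number of states.

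Jiang et al. [11] relate the depth of samplers to the number of rounds of diffusion language models. Anari et al. [1] parallelize sampling by guessing and verifying with a counting oracle.

### A.2. Complexity of sampling and sources of the techniques

Constant-depth sampling was developed systematically by Viola [20], and small-space sampling by Chattopadhyay et al. [4]. Lower bounds for sampling prefix sums [21] show that even simple chains cannot be generated with boundedly many probes per output.

We borrow the following ideas.

- Random pairing of neighbours comes from tree contraction [18] and recompression [10].
- Letting large blocks wait comes from restricted recompression [13].
- Shared candidate lists are the correlated sampling of [9]. Recovering a sample from an approximate law at the cost of a likelihood ratio follows [3, 15].
- Step 2 of Appendix E adapts an entropy argument of the kind used in [17].

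The versions that we need are proved below.

## Appendix B. Supplemental Lemmas

We use the chain rules and data processing [5], together with Gibbs' inequality
$$H(X\mid Y)\le-\mathbb E\log q(X\mid Y),$$
valid for any sub-probability kernel $q$. Taking $q(i)=2^{-i-1}$ gives $H(X)\le\mathbb EX+1$ for a nonnegative integer variable. Data processing gives, for any event $S$,
$$\mathrm{KL}(\Pi'\|\Pi)\ge\Pi'(S)\log\frac1{\Pi(S)}-1.\tag{5}$$

**Lemma B.1.** *Given $\Gamma_0,\dots,\Gamma_r$, take $m$ distinct vertices of $\Gamma_r$, each with two awake edges. They all survive round $r$ with probability at most $2^{-m/5}$.*

*Proof.* At least $m/2$ of them pairwise share no edge. These are deleted independently with probability $1/4$ each, and $(3/4)^{1/2}\le2^{-1/5}$. ∎

## Appendix C. Proof of Results in Section 2

*Proof of Proposition 2.1.*

*Step 1. Product form.* Offers are independent, and each factor in (1) depends on one offer. So the probability of a given $\Gamma_r$, together with a given division into labelled groups, is the product of the group weights. Specifying the slices as well replaces each weight by the length of the overlap between the group's subinterval and its slice.

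Summing over groups shows that $\Gamma_{r+1}$ has probability $\prod_Dg(D)$. Dividing shows that its edges expand independently, with $p(\cdot\mid D)$ equal to the overlap divided by $g(D)$. Since $(\Gamma_r)_r$ is a Markov chain, (a) follows.

*Step 2. Labels.* The three probabilities in (1) sum to one. Hence $\alpha(v,\sigma)$ is the sum, over old paths from the source to $v$, of the path weight times the expected incoming factor at $v$. That factor is $1-x$ or $(1+x)/2$. Since $\mathbb Ex\le1/2$, its expectation lies in $[1/2,1]$. The same argument applies to $\beta$, so
$$\alpha(v)/2\le\alpha(v,\sigma)\le\alpha(v),\qquad\beta(v)/2\le\beta(v,\sigma)\le\beta(v).\tag{6}$$
Therefore $\pi\ge4^{-R}/N\ge2^{-3R}$. Step probabilities are at most one, so $\kappa\le2^{3R}$. This proves (b).

*Step 3. Group weights.* Consider a group from $a$ to $b$ with relabelled endpoints $a',b'$. Its weight is at most the product of its edge weights. By (6), its weight divided by $\beta(a')\alpha(b')$ is at most
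$$4\kappa(A)\quad\text{or}\quad4\kappa(A)\pi(v)\kappa(B),\tag{7}$$
according as it has one or two edges. Since $g(D)=\kappa(D)\beta(a')\alpha(b')$, this proves (c).

*Step 4. Slices.* By the choice of slices, for any two vertices $u,v$ and any $y>0$,
$$\sum_{e:u\to v,\ \kappa(e)\le y}\kappa(e)\le2y.\tag{8}$$

Sum (7) over the groups from $a'$ to $b'$ that contain an edge of density at most $y$. Single edges contribute at most $8y$. Pairs whose first edge has density at most $y$ contribute at most $8y$, because the backward step probabilities from $b$ sum to one. The symmetric case contributes at most $8y$.

By the ordering of the groups, the subinterval of a group containing $A$ therefore ends at or before $24\kappa(A)\beta(a')\alpha(b')$. A slice other than the remainder has length equal to its left endpoint. If such a slice $D$ overlaps this subinterval, then $\kappa(D)\le24\kappa(A)$.

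Parallel edges have total density at most $2^{3R}$. So a remainder has density at most $2^{3R-L}=2^{-101R}$ and is not common. The other slices have distinct levels. An awake edge has $\kappa>32^rN2^{-100r}$ and is common.

Finally, $\kappa(D)\le32\kappa(A)$ shows that $A$ is common and that $\omega(A)/|A|\le\omega(D)/|D|$. This proves (d). ∎

## Appendix D. Proof of Results in Section 3.1

*Proof of Proposition 3.1.* Over all rounds, the terms $\log(\kappa(E_r)/\kappa(E_{r+1}))$ telescope to at most $103R$. Each term is at least $-5$. Dropping the rounds without a split gives the first claim.

For the second claim, view the descendants of $E^*$ as part of the coarsening process conditioned on $E^*\in\Gamma_{r^*}$. This event has probability at least $2^{-106R}$.

*Step 1. Waiting times.* In round $0$ we have $\kappa\le N$, so all edges are asleep. Suppose that $j^+$ exists. Let $s_j\le r_j$ be the last round up to $r_j$ in which an edge at $o_j$ is asleep, and put $U_j=r_j-s_j$. The vertex $o_j$ has two awake edges and survives in each of the rounds $s_j+1,\dots,r_j$.

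The edges $A_j$ and $B_j$ are awake. By Proposition 2.1(d), they have at most $2\cdot2^{U_j/10}$ asleep descendants in round $s_j$. List the vertices of $\Gamma_{s_j}$ that touch an asleep edge, moving outward from $t$ on the side of $j$. Then $o_j$ is among the first $5\cdot2^{U_j/10}$ of them.

Thus $o_j$ is named by $r_j$, $U_j$, a side and an index in this list. The named vertex is determined by $\Gamma_{s_j}$, before the rounds that it must survive.

Fix a family of such names, with at most one for each value of $r_j$. Apply Lemma B.1 round by round in the unconditioned process. The probability that the named vertices are distinct and survive as prescribed is at most $2^{-\sum U_j/5}$.

Summing over the families with $\sum U_j\ge u$ gives at most
$$2^{-u/20}\Bigl(1+10\sum_{U\ge0}2^{U/10-3U/20}\Bigr)^R\le2^{-u/20}\,2^{9R}.$$
Take $u=2500R$ and divide by $2^{-106R}$. Under the conditioning, $\sum_jU_j\le2500R$ except with probability $2^{-10R}$.

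*Step 2. The admissible set.* The asleep edge at $o_j$ in round $s_j$ descends from $B_l$ for some $l=l(j)\in\{j,j^+\}$. Let $\mathcal G$ be the set of these indices. It is admissible, and $\omega(B_l)\ge2^{s_j/10}$.

Put $r_{J+1}=2R$. Then $\omega(D_l)\le2^{r_{l+1}/10}$. For $l<J$, this holds because $\omega(D_l)\le\omega(A_{l+1})$ and $A_{l+1}$ is awake. For $l=J$, it holds because a common edge has load at most $N(N2^{100R})^{1/1000}\le2^{R/5}$. Hence
$$\log\frac{\kappa(B_l)}{\kappa(D_l)}\le1000\log\frac{\omega(D_l)}{\omega(B_l)}\le100\bigl[U_j+(r_{j^+}-r_j)+(r_{j^++1}-r_{j^+})\bigr].$$
The right side is nonnegative. Its sum over $j$ is at most $100(2500R+2R+2R)$, which proves (3). ∎

*Proof of Proposition 3.2.* In every round, $\sum_v\pi(v)\le N$. By (8), the probability that some $\Gamma_r$ with $r<R$ contains an edge of density below $2^{-20R}$ is at most $2RN^22^{-20R}$.

Otherwise, every edge has $\log\omega<R/20$, so all edges are awake in rounds $R/2,\dots,R-1$. By Lemma B.1, the probability that this happens and $100$ inner vertices survive is at most $N^{100}2^{-10R}\le2^{-9R}$.

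So $\Gamma_R$ has at least $100$ inner vertices with probability at most $2^{-8R}$. Conditioning on a visit to a given vertex multiplies this by at most $2^{3R}$. ∎

## Appendix E. Proof of Results in Section 3.2

*Proof of Lemma 3.3.* Suppose that the balanced characteristics violating (4) have total probability above $2^{-10R}$. Then those with some fixed pattern form a set $\mathcal B$ of probability at least $2^{-O(R)}$.

All expectations and entropies below are conditional on $\mathcal B$. The numbers $p_j$ and the kernels keep their original definitions, and no implied constant depends on $C_1$. We will find a member of $\mathcal B$ that satisfies (4).

*Step 1. Three sums of order $R$.* Given the pattern, $(x_1,\dots,x_J)$ determines the characteristic. Put
$$\mathcal F_j=(x_{j+1},\dots,x_J),\qquad\mathcal H_j=(E_0,B_1,\dots,B_{j-1}).$$
Then $\mathcal F_j$ determines $D_j,a_j,o_j$, and $\mathcal H_j$ determines $A_j,a_j,v_j$.

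Let $h_j=H(x_j\mid\mathcal F_j)$ and $\varepsilon_j=-\mathbb E\log p_j-h_j\ge0$. The unconditioned probability of a characteristic is at most $\prod_jp_j$. So the chain rule gives
$$\sum_j\varepsilon_j\le\log\frac1{\Pr(\mathcal B)}=O(R).$$

Put $\mathsf a_j=\mathbb E\log\frac{4\kappa(A_j)}{\kappa(D_j)}$ and $\mathsf b_j=\mathbb E\log\frac{4\kappa(B_j)}{\kappa(D_j)}$. By Proposition 3.1, both $\sum_j\mathsf a_j$ and $\sum_{j\in\mathcal G}\mathsf b_j$ are at most $O(R)$. Define the nonnegative numbers
$$\begin{aligned}
\Delta_j&=-\mathbb E\log K_j(x_j\mid o_j)-h_j,\\
\Delta'_j&=H(x_j\mid a_j)-h_j,\\
\Delta''_j&=-\mathbb E\log[\kappa(B_j)\pi(o_j)]-H(B_j\mid\mathcal H_j).
\end{aligned}$$

For the first, $K_j(x_j\mid o_j)\ge\kappa(B_j)\pi(v_j)$. So (2) gives $\Delta_j\le\varepsilon_j+\mathsf a_j$.

For the second, Gibbs' inequality for a step from $a_j$, followed by (2), gives
$$H(v_j\mid a_j)\le-\mathbb E\log[\kappa(A_j)\pi(v_j)]\le h_j+\varepsilon_j+\mathsf b_j .$$
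The level $\lambda(D_j)$ is fixed, and $\lambda(B_j)-\lambda(D_j)+5$ is a nonnegative integer with mean at most $\mathsf b_j+4$. So $H(\lambda(B_j))\le\mathsf b_j+5$, and $\Delta'_j\le\varepsilon_j+2\mathsf b_j+5$.

For the third, the chain rule gives $\sum_jH(B_j\mid\mathcal H_j)=\sum_jh_j-H(E_0)$, where $H(E_0)\le3R$. By (2),
$$\sum_j\Delta''_j\le3R+\sum_j(\varepsilon_j+\mathsf a_j)+\sum_j\mathbb E\log\frac{\pi(v_j)}{\pi(o_j)} .$$
Proposition 2.1(b) gives $\pi(v_{j^+})\le\pi(o_j)$. So the last sum telescopes to at most $3R$ on each side. Altogether,
$$\sum_j\Delta_j+\sum_{j\in\mathcal G}\Delta'_j+\sum_j\Delta''_j=O(R).\tag{9}$$

*Step 2. A draft coupled to the characteristic.* Given the characteristic, draw the symbols $z_j$, $j\in\mathcal G$, independently. Each is drawn from the conditional law of $x_j$ given $\mathcal F_j$. Call their joint conditional law $\Pi'$.

Let $i\le j$ be members of $\mathcal G$ on the same side, and let $\zeta$ be the vertex of $z_i$. Put $x=z_j$ if $i<j$, and $x=x_j$ if $i=j$. We claim that
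$$-\mathbb E\log Q_{ij}(x\mid\zeta)-h_j\le\Delta_j+\Delta'_j+\sum_{l=i}^j\Delta''_l.\tag{10}$$

In both cases, the law of $x$ given $(\mathcal F_j,\zeta)$ is that of $x_j$ given $\mathcal F_j$. Also, $(\mathcal F_j,\zeta)$ has the law of $(\mathcal F_j,v_i)$.

Write $a=a_j$ and $o=o_j$. Gibbs' inequality for the kernel $o\mapsto F_{ij}(o\mid\zeta)K_j(x\mid o)/Q_{ij}(x\mid\zeta)$ gives
$$-\mathbb E\log Q_{ij}(x\mid\zeta)\le-\mathbb E\log F_{ij}(o\mid\zeta)+h_j+\Delta_j-H(o\mid x,\zeta).$$
Moreover,
$$H(o\mid x,\zeta)\ge H(o\mid a,\zeta)-I(o;x\mid a,\zeta),$$
and
$$I(o;x\mid a,\zeta)\le H(x\mid a)-H(x\mid\mathcal F_j,\zeta)=\Delta'_j .$$
So (10) follows once we show that
$$-\mathbb E\log F_{ij}(o_j\mid v_i)-H(o_j\mid a_j,v_i)\le\sum_{l=i}^j\Delta''_l.\tag{11}$$

Given $\mathcal H_i$, consider a reference process that draws $B_i,\dots,B_j$ in order. Each edge is an outward step from the current endpoint on its side, with the pattern's labels appended. The right side of (11) is the expected relative entropy of the law of $(B_i,\dots,B_j)$ given $\mathcal H_i$ with respect to this process.

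In the reference process the two sides evolve independently. So $o_j$ has law $F_{ij}(\cdot\mid v_i)$ and is independent of $a_j$. Apply data processing to $(a_j,o_j)$, use the chain rule, and drop the nonnegative term for $a_j$. This bounds the right side of (11) from below by
$$-\mathbb E\log F_{ij}(o_j\mid v_i)-H(o_j\mid a_j,\mathcal H_i).$$
Since $\mathcal H_i$ determines $v_i$, this proves (11).

*Step 3. Conclusion.* Sum (10) over consecutive members of $\mathcal G$ on each side. Each $\Delta''_l$ occurs at most four times, and the two initial symbols cost at most $2\log M$. By (9),
$$\mathbb E\,\mathrm{KL}(\Pi'\|\Pi)=O(R).$$

Let $\tilde p_j$ be the conditional probability of $x_j$ given $\mathcal F_j$, and write
$$\log\Bigl(1+\frac{p_j}{q_j(x_j)}\Bigr)=\log\frac{\tilde p_j}{q_j(x_j)}+\log\frac{p_j+q_j(x_j)}{\tilde p_j}.$$
The last term has mean at most one, by Jensen's inequality given $\mathcal F_j$ and, if $j\in\mathcal G$, also $z_j$. The first term on the right has mean $\Delta_j$ if $j\notin\mathcal G$. If $j\in\mathcal G$, its mean is bounded by (10) with $i=j$. Hence
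$$\mathbb E\sum_j\log\Bigl(1+\frac{p_j}{q_j(x_j)}\Bigr)=O(R).$$

So for some member of $\mathcal B$, both $\mathrm{KL}(\Pi'\|\Pi)$ and the $\Pi'$-mean of this sum are $O(R)$. By Markov's inequality, the set in (4) has $\Pi'$-probability at least $1/2$ when $C_1$ is large. By (5), it has $\Pi$-probability at least $2^{-O(R)}$. For large $C_1$, this contradicts the definition of $\mathcal B$.

Adding the exceptional probability from Proposition 3.1 completes the proof. ∎

## Appendix F. Proof of Results in Section 3.3

*Proof of Theorem 3.4.*

*Step 1. Exactness for any guessers.* Distinct edges of one path use disjoint sets of symbols. So their acceptance regions in $\mathcal S\times[0,1]$ are disjoint. Condition on which region, if any, contains each list entry. The entries in these regions are then independent and uniform within them. Hence a single list, together with the private draws, expands these edges independently with the laws $p(\cdot\mid D)$.

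Certified edges are true descendants of $E^*$, and their parents are certified. Whether an edge of round $r+1$ is certified depends only on the noise of rounds $r+1$ and higher.

Complete every called edge using fresh randomness, and reveal the completed tree from the top. Given the higher rounds, each edge of round $r+1$ is expanded by the noise of round $r$ if it is certified, and by fresh randomness otherwise. In either case the expansions are independent and have the correct laws. So the completed tree has the correct law.

A vertex attempt is correct by the Markov property of $\Gamma_R$ and Proposition 2.1(a). Edges call only edges of lower rounds, and vertices call only edges or later vertices. So calls are acyclic, and (a) follows by induction.

*Step 2. A random guesser.* Given a pattern, draw $z\sim\Pi$. Independently for each split, draw $\ell_j$ with $\Pr(\ell_j=\ell)=2^{-\ell}$, and draw $\theta_j$ uniformly from $(0,1)$. Then mark each list position independently with probability $\theta_j$.

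Fix $t$ and condition on a balanced characteristic that satisfies (4). Let $S$ be the set of drafts in (4). The noises of different rounds remain independent, and each is conditioned only on the outcome of one expansion.

A private draw is used along the characteristic with probability at most $R(1-1/M)^{20RM}\le2^{-10R}$. Condition on this not happening.

For $z\in S$, let $\ell^*_j$ be the least positive integer with $2^{\ell^*_j}\ge p_j/q_j(x_j)$. The entry accepted by $D_j$ satisfies $y\le2^{\ell^*_j}q_j(s)$. Let $\nu_j$ count the entries satisfying this inequality, up to and including the accepted one.

The number of entries before the accepted one has mean at most $M-1$. Each is uniform on the rejected region, which has measure $M-1$. The inequality defines a region of measure at most $2^{\ell^*_j}$. Therefore
$$\mathbb E\nu_j\le1+2^{\ell^*_j}\le3\Bigl(1+\frac{p_j}{q_j(x_j)}\Bigr),\qquad\mathbb E\prod_j\nu_j\le3^R2^{C_1R}.$$
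Average over $z\sim\Pi(\cdot\mid S)$ and apply Markov's inequality twice. Except with probability $2^{-10R}$ over the noise, at least half of the $\Pi$-mass of $S$ satisfies $\prod_j\nu_j\le2^{O(R)}$.

All guesses are correct if, for every $j$, we have $\ell_j=\ell^*_j$, the accepted entry is marked, and the other $\nu_j-1$ counted entries are unmarked. For the drafts just described, this has probability
$$\prod_j2^{-\ell^*_j}\int_0^1\theta(1-\theta)^{\nu_j-1}\,d\theta=\prod_j\frac{2^{-\ell^*_j}}{\nu_j(\nu_j+1)}\ge2^{-O(R)}.$$
So, outside a set of noises of probability $4\cdot2^{-10R}$, a random guesser with the right pattern recovers the whole characteristic with probability at least $2^{-O(R)}$.

*Step 3. Fixing the guessers.* Draw $2^{O(R)}$ independent guessers for each pattern, enough that all of them fail with conditional probability at most $2^{-10R}$. There are at most $N$ values of $t$. So some characteristic is missed with probability at most $5N2^{-10R}\le2^{-5R}$.

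Fix a choice of guessers that attains this bound. When no characteristic is missed, every descendant is certified and no call is made. Thus $\delta_T\le2^{-5R}$ for every edge task. For a vertex task, Proposition 3.2 gives $\delta_T\le201\cdot2^{-5R}\le2^{-4R}$. This proves (b).

*Step 4. Depth and size.* Each list entry is compared with $2^{O(R)}$ fixed thresholds, so it can be treated as a finite random variable. Each expansion, and each guess for $j\in\mathcal G$, finds the first flagged item of a list. For $j\notin\mathcal G$, compute the guess for every possible $o_j$ and then select one.

Each $\widehat E_r$ is a function of at most two guesses. Certification is an OR over guessers of an AND of parent–child tests. A vertex attempt draws a variable with $2^{O(R)}$ values and selects at most $200$ precomputed edge attempts. This proves (c). ∎

## Appendix G. Proof of Results in Sections 3.4 and 3.5

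*Proof of Theorem 3.5.*

*Step 1. Algorithm 2 is unbiased.* A *run* consists of the tasks used in a recursive execution from the root, together with the outcomes of their attempts. No task is used twice, because its tasks are distinct edges and vertices of a single family $\Gamma_0,\dots,\Gamma_R$.

Suppose that the test in Step 4 of Algorithm 2 passes. By acyclicity, following active callers backward from any requested task leads to the root. All calls of requested tasks are requested, since none of them is void. So the requested tasks form a run.

A given run is produced and passes the test if and only if two conditions hold: each of its tasks is non-void and has the prescribed outcome, and every other task is inactive. A task is non-void with probability $1/(1+\delta_T)$. It is inactive with probability
$$\frac{\delta_T}{1+\delta_T}+\frac{1-\delta_T}{1+\delta_T}=\frac1{1+\delta_T}.$$
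So every run is produced with its true probability times the same factor $\prod_T(1+\delta_T)^{-1}$. This factor is at least $1/e$, because $\sum_T\delta_T\le1$.

By Theorem 3.4(a), Algorithm 2 therefore outputs each sequence $x$ with probability exactly $c\,\mu(x)$, where $c\ge1/(eN)$. It has constant depth and size $2^{O(R)}$.

*Step 2. Removing the rejection.* Let $x^*$ be a most likely sequence, and put $m=\mu(x^*)\ge w^{-n}$. The case $m=1$ is trivial.

Otherwise, run $K=\lceil3nw/c\rceil$ independent copies of Algorithm 2 in parallel, and take the first output different from $x^*$. Each $x\ne x^*$ is obtained with probability $c_1\mu(x)$, where
$$c_1=c\sum_{i<K}\bigl(1-c(1-m)\bigr)^i=\frac{1-(1-c(1-m))^K}{1-m}.$$

We have $(1-c(1-m))^K\le e^{-3nw(1-m)}<m$. For $m\le1/2$, the last inequality follows from $m\ge w^{-n}$. For $m>1/2$, it follows from $e^{-2(1-m)}\le m$. Hence $c_1>1$.

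Keep the selected sequence with probability $1/c_1$, and output $x^*$ in all other cases. Every $x\ne x^*$ now has probability exactly $\mu(x)$, and therefore so does $x^*$. ∎

*Proof of Corollary 3.6.* Put $\epsilon=2^{-k}$ and add a constant state $X_0$. With $C$ from Theorem 3.5, define
$$T_0=1,\qquad m_i=\bigl\lceil(n^\epsilon T_i)^{1/C}\bigr\rceil,\qquad T_{i+1}=m_iT_i,$$
and stop when $T_i>n$. Since $n^\epsilon T_{i+1}\ge(n^\epsilon T_i)^{1+1/C}$, there are $O(k)$ stages.

Process the stages in decreasing order. Stage $i$ samples the states at multiples of $T_i$, given those at multiples of $T_{i+1}$. The blocks between known states are conditionally independent Markov chains of length at most $m_i$. The last block has only a left boundary state.

For each block and each feasible choice of boundary states, run the generator of Theorem 3.5 on its own noise. Then select the result for the actual boundary states. This is exact and takes constant depth.

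There are at most $2n/T_i$ blocks, so the stage has size
$$O\Bigl(\frac n{T_i}\,w^2(m_iw)^C\Bigr)=O(n^{1+\epsilon}w^{C+2}).$$
Summing over the stages gives the claim. ∎

*Proof of Corollary 3.7.* In this proof, "polynomial" means $(nwb)^{O(1)}$.

*Step 1. Bit lengths.* The weights of $\mathsf G_r$, and their overlaps with groups, are multiples of $1/d_r$, where
$$d_0=(nw+1)2^{b+L},\qquad d_{r+1}=2^{L+4}d_r^2 .$$
So $\log d_R\le2^{O(R)}b$. The values of $\alpha$ and $\beta$ are multiples of $d_r^{-N}$. Hence all step and expansion probabilities have a common denominator of polynomial bit length.

The guessing thresholds and the probabilities in a vertex attempt are sums of products of $O(R)$ such numbers, up to powers of two and truncation at one. Each $\delta_T$ is the probability of an event determined by polynomially many independent variables with such probabilities. Thus all finite random inputs of Algorithm 2 have probabilities with a common denominator $d$ of polynomial bit length.

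Simulate each input by comparing a uniform $B$-bit integer with constants, which takes constant depth. Reject if the integer is at least $d\lfloor2^B/d\rfloor$. For polynomial $B$, the total probability of this rejection is at most $1/2$. Given no such rejection, all inputs have exactly their intended joint law. We obtain a circuit on fair bits that outputs each $x$ with probability $c\,\mu(x)$, where $c\ge1/(2eN)$ is dyadic.

*Step 2. A dyadic correction.* Parallel repetition, as in the proof of Theorem 3.5, gives a sampler that outputs each $x\ne x^*$ with probability $c_1\mu(x)$. Here $c_1>1$ is dyadic and has polynomial bit length. However, $1/c_1$ need not be dyadic.

So use a second sampler. It draws every state from $\lceil\log w\rceil$ fair bits and rejects invalid codes. It accepts the first state and each transition independently with their true probabilities. This outputs $x$ with probability $c_2\mu(x)$, where $c_2=2^{-n\lceil\log w\rceil}$. Put
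$$\eta_1=2^{-B'}\lfloor2^{B'}/c_1\rfloor,\qquad\eta_2=(1-\eta_1c_1)/c_2 .$$
Both numbers are dyadic and nonnegative. For polynomial $B'$,
$$\eta_1+\eta_2\le\frac1{c_1}+\frac{c_12^{-B'}}{c_2}\le1 .$$

Use the two samplers with probabilities $\eta_1$ and $\eta_2$. Output $x^*$ if neither is used or if the chosen one rejects. Each $x\ne x^*$ has probability $(\eta_1c_1+\eta_2c_2)\mu(x)=\mu(x)$, so the output has law exactly $\mu$. ∎
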